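\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\sd}{\mathbf{d}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\Se}{\mathcal{S}^{\mathrm{ext}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ematch}{E_{\mathrm{match}}}
\newcommand{\Emem}{E_{\mathrm{mem}}}
\newcommand{\Ebend}{E_{\mathrm{bend}}}
\newcommand{\Evol}{E_{\mathrm{vol}}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Cof}{Cof}
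\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SPD}{SPD}

\begin{document}

\title[A Short Existence Proof for Thin Shell Matching]
{A Short Existence Proof for the Thin Shell Matching of Implicit Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The existence theorem of Iglesias, Rumpf and Scherzer for the elastic matching of
level set surfaces is given a short proof that relies on textbook facts only.
Earlier arguments keep the deformed narrow band away from the singularities of the
target distance function, using a comparison map and an a priori estimate.
Neither is needed: the limit of a minimizing sequence meets these singularities
only on a closed null set, and lower semicontinuity can be checked on compact
subsets of its complement. A homeomorphic minimizer with Sobolev inverse is thereby
obtained for all penalty parameters and all band widths.
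\end{abstract}

\maketitle

\section{Introduction}
We give a simple proof of the existence of optimal deformations in the shape
matching model of Iglesias, Rumpf and Scherzer \cite{IRS}. In this model two
hypersurfaces $\M_1,\M_2$ in a domain $\Omega$ are described by their signed
distance functions. A deformation of $\Omega$ is charged a membrane energy, a
bending energy and a mismatch penalty with weight $1/\nu$, all supported in a
narrow band around $\M_1$, together with a hyperelastic volume energy. The main
result \cite[Theorem 4.2]{IRS} states that for small $\nu$ there is a minimizer,
which is a homeomorphism with a Sobolev inverse.

The difficulty is that the normals and curvatures of the offsets of $\M_2$ are
evaluated at the deformed position, and they are singular on the cut locus of
$\M_2$. The proof in \cite{IRS} therefore minimizes among deformations which keep
the band away from the cut locus. It constructs an exact matching to show that
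this class is not empty, and removes the constraint by a chain of estimates based
on Ehrling's lemma. It also needs a weak continuity lemma for projected
determinants, proved by freezing coefficients on a grid, and the global
invertibility theorems of Ball \cite{Bal81}.

Here the band is allowed to cross the cut locus. The cut locus is a closed null
set, and so is its preimage under the limit of a minimizing sequence. On a compact
set disjoint from this preimage, the coefficients converge uniformly, and lower
semicontinuity follows from the Cauchy--Binet formula. Since the integrands are
nonnegative, no estimate is required on the rest of the domain. In particular, the
size of $\nu$ plays no role.

\medskip\noindent\textbf{Related work.}
The closest earlier simplification is due to Iglesias \cite{Igl}, who studies a
symmetric variant of the energy. He observed that the shell densities are
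polyconvex in the full Jacobian \cite[Lemma 2.2]{Igl}, which replaces the weak
continuity lemma of \cite{IRS}. Our identity \eqref{eq:binet} is a version of his
observation that avoids computing the determinants. His existence proof retains
the a priori estimate confining the deformed band \cite[Lemma 3.1]{Igl}.

The idea that singular coefficients can be tolerated when the Jacobian determinant
is positive comes from image registration. Droske and Rumpf \cite{DR} allow image
normals which degenerate on a small set. Ball and Horner \cite[Theorem 3.3]{BH}
allow bounded measurable intensities, using convergence of the inverse maps and
convergence in measure. The coefficients here are unbounded, but they are
continuous on an open set of full measure, and this makes such tools unnecessary.
All these works, like this one, follow Ball's direct method for polyconvex
energies \cite{Bal77}.

Lemma \ref{lem:inv} below is a special case of the results in \cite{Bal81}. We
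include a direct proof, which uses the Piola identity in the way familiar from the
regularity theory of inverse maps (see \cite{Sve} and
\cite[Proposition 2.5]{BDK}). Likewise we recall why the cut locus is negligible,
which is known in much stronger forms \cite{LN,CM}. No originality is claimed for
these two ingredients.

\medskip\noindent\textbf{Outline.}
Section \ref{sec:prelim} collects standard facts, and Section \ref{sec:energy}
recalls the energy. The theorem is proved in Section \ref{sec:exist}. That section
ends with a discussion, not needed for the proof, of when the minimum is finite.

\medskip\noindent\textbf{Notation.}
\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge2$, is a bounded Lipschitz domain, and
$\M_1,\M_2\subset\Omega$ are compact connected embedded hypersurfaces of class
$C^2$. This includes the $C^{2,1}$ hypersurfaces of \cite{IRS}.
\item $\Id$ is the identity matrix, $|A|$ the Frobenius norm, and
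$v\otimes w=vw^T$. The cofactor matrix satisfies $(\Cof A)A^T=(\det A)\Id$. The
symmetric positive definite matrices form the set $\SPD(n)$.
\item $\m(A)$ is the vector of all minors of $A\in\R^{n\times n}$ of orders
$0,\dots,n$, the minor of order $0$ being $1$.
\item $\D\phi$ is the Jacobian matrix of $\phi$. Sobolev maps with exponent larger
than $n$ are identified with their continuous representatives.
\item $c$ and $C$ are positive constants which may change from line to line.
\end{itemize}

\section{Level set hypersurfaces and Sobolev deformations}\label{sec:prelim}

\subsection{Distance functions}
Let $\sd_i:\R^n\to\R$ be the signed distance to $\M_i$, negative inside, and let
$\Sigma_i$ be the complement of the largest open set on which $\sd_i$ is $C^2$.
Outside $\Sigma_i$ we have the continuous fields
\[
\n_i=\nabla\sd_i,\qquad \Pj_i=\Id-\n_i\otimes\n_i,\qquad
\Se_i=\Pj_i\,\D^2\sd_i\,\Pj_i+\n_i\otimes\n_i .
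\]
The only geometric fact used in the existence proof is that
\begin{equation}\label{eq:null}
\Sigma_i\text{ is closed and has Lebesgue measure zero.}
\end{equation}
To see this, let $\n$ be the outer unit normal of $\M_i$, and consider the $C^1$
map $\Phi(z,t)=z+t\,\n(z)$ on $\M_i\times\R$. By the theorems of Rademacher and
Sard, almost every $y\notin\M_i$ is a point of differentiability of $\sd_i$ and a
regular value of $\Phi$. A nearest point $z\in\M_i$ to such a $y$ satisfies
$y=\Phi(z,\sd_i(y))$ and $\n(z)=\nabla\sd_i(y)$, so it is unique. By compactness,
all nearest points $z'$ to a point $y'$ close to $y$ are close to $z$. Hence
$(z',\sd_i(y'))$ is the image of $y'$ under a local inverse of $\Phi$. Thus $z'$,
$\sd_i(y')$ and $\nabla\sd_i(y')=\n(z')$ are $C^1$ in $y'$, and $y\notin\Sigma_i$.

\subsection{Minors, convexity and change of variables}
Let $p>n$. Besides the Poincar\'e inequality and the Morrey and Rellich
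embeddings, we use the following classical facts.
\begin{itemize}
\item \emph{Weak continuity of minors} \cite[Theorem 8.20]{Dac}. If
$\phi^k\rightharpoonup\phi$ in $W^{1,p}(\Omega;\R^n)$, then
$\m(\D\phi^k)\rightharpoonup\m(\D\phi)$ in $L^1(\Omega)$.
\item \emph{Convex integrals.} Let $g$ be convex and lower semicontinuous with
values in $[0,\infty]$, and let $K\subset\Omega$ and $a\ge0$ be measurable. By the
lemmas of Fatou and Mazur,
\begin{equation}\label{eq:convex}
\xi^k\rightharpoonup\xi\text{ in }L^1(K)\quad\Longrightarrow\quad
\int_K a\,g(\xi)\dd x\le\liminf_{k\to\infty}\int_K a\,g(\xi^k)\dd x .
\end{equation}
\item \emph{Piola identity.} For $\phi\in W^{1,p}_{\mathrm{loc}}(\R^n;\R^n)$ and
compactly supported $u\in W^{1,p}(\R^n)$,
\begin{equation}\label{eq:piola}
\int_{\R^n}(\Cof\D\phi)\nabla u\dd x=0 .
\end{equation}
For smooth maps this says that the rows of $\Cof\D\phi$ are divergence free. The
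general case follows by mollification.
\item \emph{Area formula} (\cite{MM}; see also \cite[Theorems 4.2 and A.35]{HK}).
Let $\phi\in W^{1,p}_{\mathrm{loc}}(\R^n;\R^n)$, and let $u$ be measurable, with
$u\ge0$ or $u\det\D\phi\in L^1(\R^n)$. Then the sum below is measurable in $y$, and
\begin{equation}\label{eq:area}
\int_{\R^n}u\,|\det\D\phi|\dd x=\int_{\R^n}\sum_{x\in\phi^{-1}(y)}u(x)\dd y .
\end{equation}
\end{itemize}

\section{Energy functional}\label{sec:energy}
We recall the functional of \cite[Section 3]{IRS}. Fix positive constants
$\delta,\sigma,\nu,\alpha_p,\beta_q,\gamma_s$ and exponents
\begin{equation}\label{eq:exp}
p>n,\qquad q>n,\qquad s>\frac{(n-1)q}{q-n},\qquad \theta:=\frac{q(1+s)}{q+s}.
\end{equation}
The condition on $s$ is equivalent to $\theta>n$. The cutoff $\eta_\sigma$ is
continuous, positive on $(-\sigma,\sigma)$ and zero elsewhere. Deformations are
taken from
\[
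\A:=\id+W^{1,p}_0(\Omega;\R^n).
\]

\subsection{Membrane and bending energies}
Let $W:\R^{n\times n}\to\R$ be bounded below and polyconvex, that is, $W=g\circ\m$
for a real-valued convex function $g$. Adding a constant to $W$ shifts the energy
by a constant, so we assume $W\ge0$. Replacing $g$ by $\max(g,0)$, we also assume
$g\ge0$.

Let $\mathcal C:\R^{n\times n}\to\SPD(n)$ be continuous. For matrix fields $L$ and
$R$ put
\[
\Lambda[\phi]:=(L\circ\phi)\,\D\phi\,R+(\n_2\circ\phi)\otimes\n_1,\qquad
F_{L,R}[\phi]:=\int_\Omega\eta_\sigma(\sd_1)\,W(\Lambda[\phi])\dd x .
\]
The two shell energies are
\begin{align*}
\Emem&=\delta\,F_{L,R}&&\text{with } L=\Pj_2,\quad R=\Pj_1,\\
\Ebend&=\delta^3F_{L,R}&&\text{with } L=\Pj_2\,\mathcal C(\Se_2)^{\frac12}\,\Pj_2,
\quad R=\Pj_1\,\mathcal C(\Se_1)^{-\frac12}\,\Pj_1 .
\end{align*}
Square root and inversion are continuous on $\SPD(n)$. In both cases, therefore,
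\begin{equation}\label{eq:cont}
R,\n_1\text{ are continuous on }\R^n\setminus\Sigma_1,\qquad
L,\n_2\text{ are continuous on }\R^n\setminus\Sigma_2 .
\end{equation}

\subsection{Mismatch penalty, volume energy and total energy}
The remaining terms are
\begin{align*}
\Ematch[\phi]&=\frac1\nu\int_\Omega\eta_\sigma(\sd_1)\,|\sd_2\circ\phi-\sd_1|^2\dd x,\\
\Evol[\phi]&=\int_\Omega\alpha_p|\D\phi|^p+\beta_q|\Cof\D\phi|^q
+\gamma_s(\det\D\phi)^{-s}\dd x,
\end{align*}
where $t^{-s}$ is read as $+\infty$ for $t\le0$. The integrand of $\Evol$ is thus
a convex, lower semicontinuous function of $\m(\D\phi)$. The total energy is
\[
E_\nu=\Ematch+\Emem+\Ebend+\Evol:\A\to[0,\infty].
\]
It equals $+\infty$ whenever $\Evol$ does. If $\Evol[\phi]<\infty$, the shell
integrands are defined almost everywhere, by \eqref{eq:null} and Lemma
\ref{lem:inv} below. Hence $E_\nu$ does not depend on any values assigned to the
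coefficients on the singular sets.

\section{Existence of optimal deformations}\label{sec:exist}
We begin with the consequences of finite volume energy.

\begin{lemma}[cf.\ \cite{Bal81}]\label{lem:inv}
Let $\phi\in\A$ satisfy $\Evol[\phi]<\infty$. Then preimages of null sets under
$\phi$ are null sets, $\phi$ is a homeomorphism of $\Omega$ onto $\Omega$, and
$\phi^{-1}\in W^{1,\theta}(\Omega;\R^n)$.
\end{lemma}

\begin{proof}
Extend $\phi$ by the identity to a map in $W^{1,p}_{\mathrm{loc}}(\R^n;\R^n)$, so
that preimages of bounded sets are bounded. Put $J=\det\D\phi$, which is positive
a.e., and $\kappa(y)=\#\phi^{-1}(y)$. By \eqref{eq:area} we have
$\int_{\phi^{-1}(Z)}J\dd x=\int_Z\kappa\dd y$ for every Borel set $Z$. This proves
the first claim and shows that $\kappa\in L^1_{\mathrm{loc}}(\R^n)$.

For $f\in C_c^\infty(\R^n)$ and $h\in C^\infty(\R^n)$, identity \eqref{eq:piola}
with $u=h\,(f\circ\phi)$ reads
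\begin{equation}\label{eq:parts}
\int_{\R^n}h\,\big((\nabla f)\circ\phi\big)\,J\dd x
=-\int_{\R^n}(f\circ\phi)\,(\Cof\D\phi)\nabla h\dd x .
\end{equation}
Take $h=1$. By \eqref{eq:area} we get $\int\kappa\,\nabla f\dd y=0$ for all $f$,
so $\kappa$ is constant a.e. Since $\kappa(y)=1$ for large $|y|$, almost every $y$
has exactly one preimage $\psi(y)$. The map $\psi$ is locally bounded, it is
measurable by \eqref{eq:area}, and \eqref{eq:area} becomes
\begin{equation}\label{eq:change}
\int_{\R^n}u\,J\dd x=\int_{\R^n}u\circ\psi\dd y .
\end{equation}

Now take $h=x_j$ in \eqref{eq:parts} and transform both sides with
\eqref{eq:change}:
\[
\int_{\R^n}\psi_j\,\nabla f\dd y=-\int_{\R^n}f\,\big((\D\phi)^{-T}e_j\big)\circ\psi\dd y .
\]
So $\psi$ has the weak derivative $\D\psi=(\D\phi)^{-1}\circ\psi$. Since
$\frac\theta q+\frac{\theta-1}s=1$, Young's inequality gives
\[
|(\D\phi)^{-1}|^\theta J=|\Cof\D\phi|^\theta J^{1-\theta}
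\le|\Cof\D\phi|^q+J^{-s}\in L^1_{\mathrm{loc}}(\R^n),
\]
and \eqref{eq:change} yields $\psi\in W^{1,\theta}_{\mathrm{loc}}(\R^n;\R^n)$.

As $\theta>n$, a change on a null set makes $\psi$ continuous. We still have
$\phi\circ\psi=\id$ a.e.\ and, by the first claim, $\psi\circ\phi=\id$ a.e. By
continuity both identities hold everywhere. Thus $\phi$ is a homeomorphism of
$\R^n$. It fixes every point outside $\Omega$, so it maps $\Omega$ onto $\Omega$.
\end{proof}

\begin{theorem}[Existence for all parameters]\label{thm:main}
Let $\M_1,\M_2\subset\Omega$ and $E_\nu$ be as above. For every $\sigma>0$ and
every $\nu>0$, the functional $E_\nu$ has a minimizer $\phi$ in
$\id+W^{1,p}_0(\Omega;\R^n)$ which is a homeomorphism of $\Omega$ onto $\Omega$
and satisfies $\phi^{-1}\in W^{1,\theta}(\Omega;\R^n)$, where
$\theta=q(1+s)/(q+s)$.
\end{theorem}

\begin{proof}
If $E_\nu\equiv+\infty$, the identity is such a minimizer (see Section
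\ref{sec:finite} for this case). Otherwise, let $(\phi^k)$ be a minimizing
sequence with bounded energies.

\smallskip\noindent\emph{Step 1: Compactness, mismatch and volume terms.}
All four terms are nonnegative, so $\D\phi^k$ is bounded in $L^p$. By the
Poincar\'e inequality and $p>n$, a subsequence converges to some $\phi\in\A$,
weakly in $W^{1,p}$ and uniformly. Uniform convergence gives
$\Ematch[\phi^k]\to\Ematch[\phi]$. Weak continuity of minors and
\eqref{eq:convex} give
\[
\Evol[\phi]\le\liminf_{k\to\infty}\Evol[\phi^k]<\infty .
\]
By Lemma \ref{lem:inv}, $\phi$ is a homeomorphism of $\Omega$ with inverse in
$W^{1,\theta}$. By the same lemma and \eqref{eq:null}, the open set
\[
U:=\{x\in\Omega: x\notin\Sigma_1,\ \phi(x)\notin\Sigma_2\}
\]
has full measure in $\Omega$.

\smallskip\noindent\emph{Step 2: Membrane and bending terms.}
For any $n\times n$ matrices $A,X,Y,Z$ we have
\[
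XAY+Z=\begin{pmatrix}X&Z\end{pmatrix}
\begin{pmatrix}A&0\\0&\Id\end{pmatrix}
\begin{pmatrix}Y\\ \Id\end{pmatrix},
\]
and each minor of the middle factor is either zero or a minor of $A$. The
Cauchy--Binet formula therefore gives
\begin{equation}\label{eq:binet}
\m(XAY+Z)=T(X,Y,Z)\,\m(A)
\end{equation}
for a matrix $T$ whose entries are polynomials in $X,Y,Z$.

Let $(L,R)$ be either of the two pairs in Section \ref{sec:energy}, and let
$K\subset U$ be compact. For large $k$, the sets $\phi^k(K)$ lie in a fixed compact
neighbourhood of $\phi(K)$ disjoint from $\Sigma_2$. By \eqref{eq:cont}, the
matrices $T\big(L\circ\phi^k,R,(\n_2\circ\phi^k)\otimes\n_1\big)$ converge
uniformly on $K$ to the bounded field
$T\big(L\circ\phi,R,(\n_2\circ\phi)\otimes\n_1\big)$. Since
$\m(\D\phi^k)\rightharpoonup\m(\D\phi)$, identity \eqref{eq:binet} shows that
\[
\m(\Lambda[\phi^k])\rightharpoonup\m(\Lambda[\phi])\quad\text{in }L^1(K).
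\]
Using first \eqref{eq:convex} and then $W\ge0$, we obtain
\[
\int_K\eta_\sigma(\sd_1)W(\Lambda[\phi])\dd x
\le\liminf_{k\to\infty}\int_K\eta_\sigma(\sd_1)W(\Lambda[\phi^k])\dd x
\le\liminf_{k\to\infty}F_{L,R}[\phi^k].
\]
As $K$ increases to $U$, the left-hand side tends to $F_{L,R}[\phi]$ by monotone
convergence. Adding the four terms gives
$E_\nu[\phi]\le\liminf_kE_\nu[\phi^k]=\inf_\A E_\nu$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 4.2]{IRS}, with any choice of the
constant $\nu_0$ there. That theorem assumes in addition that $\nu\le\nu_0$, that
the $\M_i$ are $C^{2,1}$ and diffeomorphic, and that
\begin{equation}\label{eq:sigma}
\sigma<\dist(\M_i,\Sigma_i),\qquad i=1,2 .
\end{equation}
In \cite{IRS} this condition is written with the set $\sing\sd_i$ of points of
nondifferentiability. The two forms agree because $\Sigma_i$ is the closure of
$\sing\sd_i$; see \cite[Theorems 4.16 and 6.10]{CM}. When the minimum is finite,
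Lemma \ref{lem:inv} shows that \emph{every} minimizer is a homeomorphism with
inverse in $W^{1,\theta}$.
\end{remark}

\subsection{Finite energy and lack of exact matchings}\label{sec:finite}
The statement of \cite[Theorem 4.2]{IRS} does not assert that the minimum is
finite. Step 3 of its proof does, by extending a diffeomorphism $\M_1\to\M_2$ to
an exact matching of finite energy, but such an extension need not exist. We show
that the minimum is nevertheless finite in convex domains containing the band, for
instance in a cube, and we recover the confinement of the band whenever an exact
matching does exist. An example then shows that the case $E_\nu\equiv+\infty$
cannot be excluded under the hypotheses of \cite{IRS}. The same case is set aside
in the proof of \cite[Theorem 3.3]{BH}.

\begin{proposition}
Assume \eqref{eq:sigma}, and let $\B$ be the closure of
$\{x\in\Omega:|\sd_1(x)|<\sigma\}$.
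\begin{enumerate}
\item If $\Omega$ contains the convex hull of $\B$, then $\min_\A E_\nu<\infty$
for all $\nu>0$.
\item If some $\hat\phi\in\A$ has finite energy and $\Ematch[\hat\phi]=0$, then
for all sufficiently small $\nu$ every minimizer $\phi$ of $E_\nu$ satisfies
$\phi(\B)\cap\Sigma_2=\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By \eqref{eq:null} there is a point $z\in\B\setminus\Sigma_2$. Choose
$\chi\in C_c^\infty(\Omega)$ equal to $1$ on the convex hull of $\B$. The flow of
the vector field $\chi(x)(z-x)$ consists of smooth orientation-preserving
diffeomorphisms $\phi_t\in\A$, and $\phi_t(x)=z+e^{-t}(x-z)$ for $x\in\B$, $t\ge0$.
For large $t$ the compact set $\phi_t(\B)$ misses $\Sigma_2$, while $\B$ misses
$\Sigma_1$. All integrands in $E_\nu[\phi_t]$ are then bounded.

(2) Otherwise there are $\nu_k\to0$ and minimizers $\phi^k$ of $E_{\nu_k}$ such
that $\phi^k(\B)$ meets $\Sigma_2$. Since $E_{\nu_k}[\phi^k]\le E_1[\hat\phi]$, a
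subsequence converges uniformly to a map $\phi$ with
$\int_\Omega\eta_\sigma(\sd_1)|\sd_2\circ\phi-\sd_1|^2\dd x=0$. Hence
$|\sd_2\circ\phi|=|\sd_1|\le\sigma$ on $\B$. For large $k$ this gives
$|\sd_2\circ\phi^k|<\dist(\M_2,\Sigma_2)$ on $\B$, a contradiction.
\end{proof}

\begin{example}[Congruent tori with no matching of finite energy]
Let $n=3$ and $r(y)=(y_1^2+y_2^2)^{1/2}$. Define two tori by
\[
\sd_2(y)=\sqrt{(r(y)-3)^2+y_3^2}-1,\qquad \sd_1(x)=\sd_2(x-3e_1),
\]
and take $\Omega=\{\frac14<|x|<8\}$ and $\sigma=\frac12$. The set $\Sigma_2$
consists of the core circle of $\M_2$ and the axis $\{r=0\}$. Thus
\eqref{eq:sigma} holds, and both bands $\{|\sd_i|\le\sigma\}$ lie in $\Omega$. Let
$\mathcal C(A)=e^{2|A|}\Id$, and assume $W(A)\ge c|A|^2-C$, as holds for the
density chosen in \cite{IRS}. We claim that $E_\nu\equiv+\infty$.

Suppose that $E_\nu[\phi]<\infty$. By the proof of Lemma \ref{lem:inv}, $\phi$
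extends to a homeomorphism of $\R^3$ fixing $\frac14e_3$ and $8e_3$, where $\sd_1$
has the values $-\frac34$ and $7$. So $t\mapsto\sd_1(\phi^{-1}(te_3))$ has a zero,
and some $x_0\in\M_1$ is mapped to the axis. In particular,
$\phi(\M_1)\not\subset\M_2$.

In the azimuthal direction, $\Se_2$ has the eigenvalue $(r-3)/(r(\sd_2+1))$. Since
$\phi$ is H\"older continuous with exponent $\alpha=1-3/p$, for a.e.\ $x$ near
$x_0$ we have
\[
w(x):=\exp|\Se_2(\phi(x))|\ge\exp\big(c\,|x-x_0|^{-\alpha}\big).
\]
Hence $w$ is not integrable on any neighbourhood of $x_0$.

On the other hand, the matrix $\Lambda=\Lambda[\phi]$ of the bending term is
square integrable near $x_0$. At a.e.\ $x$, choose a unit vector $v$ orthogonal to
$\n_1$ and to $\D\phi^T(\n_2\circ\phi)$. Then
$\Lambda v=w\,e^{-|\Se_1|}\,\D\phi\,v$, so near $x_0$
\[
w\le C\,|(\D\phi)^{-1}|\,|\Lambda|=C\,|\Cof\D\phi|\,(\det\D\phi)^{-1}\,|\Lambda| .
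\]
The three factors belong to $L^q$, $L^s$ and $L^2$, and \eqref{eq:exp} implies
$\frac1q+\frac1s+\frac12<1$. By H\"older's inequality $w$ is integrable near
$x_0$, a contradiction.
\end{example}

\begin{thebibliography}{99}

\bibitem{Bal77} J.~M. Ball.
Convexity conditions and existence theorems in nonlinear elasticity.
\emph{Arch. Rational Mech. Anal.} 63 (1977), 337--403.

\bibitem{Bal81} J.~M. Ball.
Global invertibility of Sobolev functions and the interpenetration of matter.
\emph{Proc. Roy. Soc. Edinburgh Sect. A} 88 (1981), 315--328.

\bibitem{BH} J.~M. Ball and C.~L. Horner.
A nonlinear elasticity model in computer vision. arXiv:2408.17237.

\bibitem{BDK} M.~Bresciani, E.~Davoli and M.~Kru\v{z}\'{\i}k.
Existence results in large-strain magnetoelasticity. arXiv:2103.16261.

\bibitem{CM} G.~Crasta and A.~Malusa.
The distance function from the boundary in a Minkowski space.
\emph{Trans. Amer. Math. Soc.} 359 (2007). arXiv:math/0612226.

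\bibitem{Dac} B.~Dacorogna.
\emph{Direct Methods in the Calculus of Variations}, 2nd ed. Springer, 2008.

\bibitem{DR} M.~Droske and M.~Rumpf.
A variational approach to nonrigid morphological image registration.
\emph{SIAM J. Appl. Math.} 64 (2004), 668--687.

\bibitem{HK} S.~Hencl and P.~Koskela.
\emph{Lectures on Mappings of Finite Distortion}.
Lecture Notes in Mathematics 2096, Springer, 2014.

\bibitem{Igl} J.~A. Iglesias.
Symmetry and scaling limits for matching of implicit surfaces based on thin shell
energies. \emph{ESAIM Math. Model. Numer. Anal.} 55 (2021). arXiv:2009.01724.

\bibitem{IRS} J.~A. Iglesias, M.~Rumpf and O.~Scherzer.
Shape aware matching of implicit surfaces based on thin shell energies.
\emph{Found. Comput. Math.} 18 (2018). arXiv:1509.06559.

\bibitem{LN} Y.~Y. Li and L.~Nirenberg.
The distance function to the boundary, Finsler geometry, and the singular set of
viscosity solutions of some Hamilton--Jacobi equations.
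\emph{Comm. Pure Appl. Math.} 58 (2005), 85--146.

\bibitem{MM} M.~Marcus and V.~J. Mizel.
Transformations by functions in Sobolev spaces and lower semicontinuity for
parametric variational problems.
\emph{Bull. Amer. Math. Soc.} 79 (1973), 790--795.

\bibitem{Sve} V.~\v{S}ver\'ak.
Regularity properties of deformations with finite energy.
\emph{Arch. Rational Mech. Anal.} 100 (1988), 105--127.

\end{thebibliography}

\end{document}
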